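\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\goal}{\operatorname{Goal}}
\newcommand{\dtpw}{\mathsf{dtpw}}
\newcommand{\dppw}{\mathsf{dppw}}

\title{A Short Hardness Proof for Minimal Witnessing Subsystems\\ of Markov Chains with Low Tree Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The witness problem asks whether some $k$ states of a Markov chain suffice to reach a goal with at least a prescribed probability. Jantsch, Piribauer and Baier proved that, for sub-stochastic chains with probabilities written in binary, it is NP-hard even if the directed path-partition width and the directed tree-partition width are six. Their proof passes through several problems on matrix products. This paper gives a single elementary reduction from the partition problem, in the same model. The reachability probability of a subsystem is a polynomial in a small parameter, and the proof consists of reading off its first three coefficients. The result is also stronger: hardness holds for acyclic chains and for every fixed width of at least three.
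\end{abstract}

\section{Introduction}

A lower bound on a reachability probability can be explained by exhibiting a small part of the system in which the bound already holds. Such a part is called a \emph{witnessing} or \emph{critical} subsystem~\cite{Wimmer,Thesis}. Funke, Jantsch and Baier~\cite{FJB} showed that deciding whether a witness of a given size exists is NP-complete for acyclic Markov chains, and gave a polynomial-time algorithm for tree-shaped ones. Jantsch, Piribauer and Baier~\cite{JPB} then showed that being close to a tree does not help. Their main theorem states that the problem is NP-hard for chains whose directed path-partition width ($\dppw$), or directed tree-partition width ($\dtpw$), is six.

The proof in~\cite{JPB,Extended}, which is the only one we know of, has four stages. First, the partition problem is encoded in products of plane rotations, which are approximated by rational rotations using~\cite{CDR}. Second, these are lifted to nonnegative $3\times3$ matrices. Third, the matrices are modified so that all entries are very close to $1/12$. Fourth, they are realised in a layered Markov chain, to which cycles are added in order to penalise subsystems that do not describe a matrix product.

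We keep the outer frame of that proof: the partition problem, a layered chain, and a division of the subsystems into good and bad ones. In place of rotations we use the fact that the square of a subset sum is a sum of pairwise products. This idea goes back to Karp's reduction from partition to weighted maximum cut~\cite{Karp}, and closely related quadratic functions are studied as \emph{half-products} in~\cite{BB}. Padding with zeros and separating objectives by powers of a small number are also standard devices. The new ingredient is a Markov chain that generates all the pairwise products with three states per layer.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the main theorem of~\cite{JPB} by one direct reduction (Section~\ref{sec:hardness}). No intermediate problem and no gadget against bad subsystems is needed. The only external result used is the NP-hardness of the partition problem.
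\item In the model of~\cite{JPB} (sub-stochastic chains, binary encoding), the proof gives hardness for \emph{acyclic} chains with $\dppw=\dtpw=w$, for each fixed $w\ge3$ (Theorem~\ref{thm:main}).
\end{itemize}

\section{Preliminaries}

We use the conventions of~\cite{JPB}. All input numbers are rational and written in binary, and $[n]$ stands for $\{1,\dots,n\}$.

\medskip
\noindent\textbf{Markov chains.}
A \emph{discrete-time Markov chain} (DTMC) $\M=(S,P,\iota)$ has a finite state set $S$, nonnegative transition probabilities $P(q,q')$ and nonnegative initial probabilities $\iota(q)$. It may be \emph{sub-stochastic}: $\iota$ and each row of $P$ sum to at most one. Its graph has an edge $(q,q')$ whenever $P(q,q')>0$, and graph notions applied to $\M$ refer to this graph. A set $\goal$ of states without outgoing edges is distinguished. The probability of a path $q_0\dots q_\ell$ is $\iota(q_0)\prod_{i<\ell}P(q_i,q_{i+1})$, and $\Pr_\M(\lozenge\goal)$ is the total probability of the paths that end in $\goal$.

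\medskip
\noindent\textbf{Witnessing subsystems.}
A \emph{subsystem} arises by deleting states and setting some transition or initial probabilities to zero. It is a \emph{witness} for the threshold $\lambda$ if it reaches $\goal$ with probability at least $\lambda$. The subsystem \emph{induced} by $U\subseteq S$ deletes the states outside $U$ and changes nothing else. Restoring states or transitions never lowers the probability of reaching $\goal$. It therefore suffices to consider induced subsystems, which we identify with their state sets.

\section{Directed tree- and path-partition width}

Given a partition of the vertices of a directed graph $G$ into blocks, the \emph{quotient} has the blocks as its vertices. It has an edge from $B$ to $B'\neq B$ if some edge of $G$ leads from $B$ to $B'$.

\begin{definition}[Partition widths~\cite{JPB}]
The number $\dtpw(G)$ is the least $w$ such that some partition into blocks of size at most $w$ has as its quotient a tree directed away from its root. The number $\dppw(G)$ is defined in the same way, with a directed path as quotient.
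\end{definition}

\begin{lemma}\label{lem:clique}
If $G$ has $2w-1$ pairwise adjacent vertices, then $w\le\dtpw(G)\le\dppw(G)$.
\end{lemma}

\begin{proof}
A tree has no triangle, so these vertices lie in at most two blocks, one of which contains at least $w$ of them. The second inequality holds because paths are trees.
\end{proof}

\section{Hardness of the witness problem for acyclic DTMCs of low width}
\label{sec:hardness}

\begin{definition}[Witness problem]
Given a DTMC $\M$ with goal states, $k\in\mathbb N$ and $\lambda\in\mathbb Q$, decide whether $\M$ has a witness for $\lambda$ with at most $k$ states.
\end{definition}

We reduce from the NP-complete \emph{partition problem} (\cite{Karp}, \cite[SP12]{GJ}): given positive integers $s_1,\dots,s_m$ with sum $T$, decide whether some of them sum to $T/2$.

It is convenient to pad and centre the numbers. Put $n=2m$ and $s_{m+1}=\dots=s_n=0$. For $i\in[n]$ and $I\subseteq[n]$ let
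\[
a_i=\frac12\Big(\frac{s_i}{T}-\frac1n\Big)\in\Big[-\frac12,\frac12\Big]
\qquad\text{and}\qquad
a(I)=\sum_{i\in I}a_i .
\]
Then
\begin{equation}\label{eq:gap}
a(I)=\frac{2\sum_{i\in I}s_i-T}{4T}\qquad\text{whenever } |I|=m .
\end{equation}
Any selection of the original numbers can be filled up to size $m$ with zeros. Hence the partition instance is solvable if and only if $a(I)=0$ for some $I\subseteq[n]$ of size $m$.

\subsection{Structure of the reduction}

The chain consists of two parallel paths, called \emph{rails}, and one \emph{optional} state for each number $a_i$. Passing through an optional state multiplies the probability of a path by a factor of order $x$, where $x$ is small. The constant term of the reachability probability will force a witness to keep both rails. The linear term will count its optional states, and the quadratic term will test whether their numbers sum to zero.

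For rational $x\in[0,1]$, the DTMC $\M(x)$ has rail states $r_i^\sigma$ for $0\le i\le n$ and $\sigma=\pm1$, optional states $c_1,\dots,c_n$, and a single goal state $g$. Let
\[
e_i=x+\tfrac12(1-a_i^2)\,x^2 .
\]
We set $\iota(r_0^\sigma)=1/2$ and $P(r_n^\sigma,g)=1$, and for $i\in[n]$ (see Figure~\ref{fig:layer})
\[
P(r_{i-1}^\sigma,r_i^\sigma)=\frac14,\qquad
P(r_{i-1}^\sigma,c_i)=\frac{1+\sigma a_i}{2},\qquad
P(c_i,r_i^\sigma)=\frac{e_i\,(1-\sigma a_i)}{4}.
\]
All other probabilities are zero. The probabilities leaving $r_{i-1}^\sigma$ sum to at most $1/4+3/4$, and those leaving $c_i$ sum to $e_i/2\le3/4$. So $\M(x)$ is an acyclic DTMC, even for $x=1$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  st/.style={draw,circle,minimum size=10mm,inner sep=0pt},
  lb/.style={midway,sloped,font=\small}]
\node[st] (p) at (0,1.5) {$r_{i-1}^{+}$};
\node[st] (q) at (0,-1.5) {$r_{i-1}^{-}$};
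\node[st] (c) at (4.5,0) {$c_i$};
\node[st] (pp) at (9,1.5) {$r_{i}^{+}$};
\node[st] (qq) at (9,-1.5) {$r_{i}^{-}$};
\draw[->] (p) -- (pp) node[lb,above] {$1/4$};
\draw[->] (q) -- (qq) node[lb,below] {$1/4$};
\draw[->] (p) -- (c) node[lb,below] {$(1+a_i)/2$};
\draw[->] (q) -- (c) node[lb,above] {$(1-a_i)/2$};
\draw[->] (c) -- (pp) node[lb,below] {$e_i(1-a_i)/4$};
\draw[->] (c) -- (qq) node[lb,above] {$e_i(1+a_i)/4$};
\end{tikzpicture}
\caption{Layer $i$ of $\M(x)$. The optional state $c_i$ is entered with bias $a_i$ and left with the opposite bias.}
\label{fig:layer}
\end{figure}

A subsystem is \emph{good} if it contains $g$ and all rail states, and \emph{bad} otherwise. We write $U_I$ for the good subsystem whose optional states are the $c_i$ with $i\in I$. It has $2n+3+|I|$ states.

\subsection{Probabilities of good and bad subsystems}

Let $p_U(x)$ be the probability of reaching $g$ in the subsystem $U$ of $\M(x)$. As a finite sum of path probabilities, it is a polynomial in $x$ with nonnegative coefficients. These coefficients sum to $p_U(1)$, which is a probability and so is at most one. Thus, for all $d\ge1$ and $x\in[0,1]$,
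\begin{equation}\label{eq:tail}
\text{the terms of $p_U(x)$ of degree at least $d$ sum to a number in $[0,x^d]$.}
\end{equation}

\begin{lemma}\label{lem:bad}
If $U$ is bad and $x\in[0,1]$, then $p_U(x)\le4^{-n}/2+x$.
\end{lemma}

\begin{proof}
Since $x$ divides every $e_i$, only paths that avoid the optional states contribute to the constant term. There are two such paths to $g$, each of probability $4^{-n}/2$, and $U$ contains at most one of them. Now apply~\eqref{eq:tail} with $d=1$.
\end{proof}

\begin{lemma}\label{lem:good}
If $|I|=m$ and $x\in[0,1]$, then
\[
p_{U_I}(x)=4^{-n}\Big(1+mx+\frac{m^2-a(I)^2}{2}\,x^2\Big)+R
\qquad\text{with } 0\le R\le x^3 .
\]
\end{lemma}

\begin{proof}
Consider the paths from an initial state to $g$ whose optional states are exactly $c_{i_1},\dots,c_{i_\ell}$, where $i_1<\dots<i_\ell$. Such a path is given by freely choosing the signs $\sigma_0,\dots,\sigma_\ell$ of the rails used before, between and after these states. Its probability is
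\[
4^{-n}\,2^{-(\ell+1)}\prod_{h=1}^{\ell}e_{i_h}\,(1+\sigma_{h-1}a_{i_h})(1-\sigma_h a_{i_h}).
\]
Because of the factor $2^{-(\ell+1)}$, summing over these paths amounts to averaging over each sign separately. Over $\sigma=\pm1$, the average of $1\pm\sigma a_i$ is $1$, and that of $(1-\sigma a_i)(1+\sigma a_j)$ is $1-a_ia_j$. Up to the common factor $4^{-n}$, the paths with no optional state therefore contribute $1$, those with just $c_i$ contribute $e_i$, and those with just $c_i$ and $c_j$ contribute $e_ie_j(1-a_ia_j)$. All other paths contribute multiples of $x^3$. Modulo $x^3$ we obtain
\begin{align*}
4^n\,p_{U_I}(x)
&\equiv 1+\sum_{i\in I}e_i+x^2\sum_{\substack{i,j\in I\\ i<j}}(1-a_ia_j)\\
&=1+mx+\frac{x^2}{2}\sum_{i,j\in I}(1-a_ia_j)
\;=\;1+mx+\frac{m^2-a(I)^2}{2}\,x^2 .
\end{align*}
In the second step, the quadratic parts of the $e_i$ supply the terms with $i=j$. The bound on $R$ is~\eqref{eq:tail} with $d=3$.
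\end{proof}

\subsection{Choosing the threshold and the width}

We complete the instance by setting
\[
\varepsilon=\frac{4^{-n}}{64\,T^2},\qquad
k=2n+3+m,\qquad
\lambda=4^{-n}\Big(1+m\varepsilon+\frac{m^2}{2}\,\varepsilon^2\Big).
\]
The chain $\M(\varepsilon)$ has $3n+3$ states and all numbers have $O(n+\log T)$ bits, so the instance can be computed in polynomial time.

\begin{proposition}\label{prop:correct}
The partition instance is solvable if and only if $\M(\varepsilon)$ has a witness for $\lambda$ with at most $k$ states.
\end{proposition}

\begin{proof}
If $|I|=m$ and $a(I)=0$, then $U_I$ has $k$ states and is a witness by Lemma~\ref{lem:good}.

Conversely, let $U$ be a witness with at most $k$ states. After adding states we may assume $|U|=k$. As $4^{-n}/2+\varepsilon<4^{-n}<\lambda$, Lemma~\ref{lem:bad} shows that $U$ is good. Hence $U=U_I$ with $|I|=m$, and Lemma~\ref{lem:good} gives
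\[
\lambda\;\le\;p_{U_I}(\varepsilon)\;\le\;\lambda-\tfrac12\,4^{-n}a(I)^2\,\varepsilon^2+\varepsilon^3 .
\]
It follows that $a(I)^2\le2\cdot4^n\varepsilon=1/(32T^2)$, so $|a(I)|<1/(4T)$. By~\eqref{eq:gap}, $a(I)$ is an integer multiple of $1/(4T)$. Therefore $a(I)=0$.
\end{proof}

It remains to determine the width. The case $w=6$ of the following statement contains the main theorem of~\cite{JPB}.

\begin{theorem}\label{thm:main}
For every fixed $w\ge3$, the witness problem, with numbers written in binary, is NP-hard for acyclic sub-stochastic DTMCs with $\dppw=\dtpw=w$.
\end{theorem}

\begin{proof}
Every edge of $\M(\varepsilon)$ stays within a block of the sequence
\[
\{r_0^+,r_0^-\},\quad\{c_1,r_1^+,r_1^-\},\quad\dots,\quad\{c_n,r_n^+,r_n^-\},\quad\{g\}
\]
or leads to the next block, and the quotient is a directed path. So Proposition~\ref{prop:correct} already gives NP-hardness for $\dtpw\le\dppw\le3$.

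To make both widths exactly $w$, add states $t_1,\dots,t_{2w-1}$ with $P(t_i,t_j)=1/(2w)$ for all $i<j$, and set $P(c_n,t_1)=1/4$. The result is still an acyclic DTMC. The new states cannot reach $g$, so the answer to the witness problem is unchanged. Replacing the last block by the two blocks $\{g,t_1,\dots,t_{w-1}\}$ and $\{t_w,\dots,t_{2w-1}\}$ shows $\dppw\le w$. Lemma~\ref{lem:clique} gives $w\le\dtpw\le\dppw$.
\end{proof}

\section{Conclusion}

Two rails joined by optional states suffice to make the witness problem NP-hard. One polynomial expansion both excludes the bad subsystems and detects a solution of the partition problem among the good ones. This replaces the sequence of matrix problems in~\cite{JPB}, removes the cycles, and lowers the width from six to three. Like the original reduction, ours relies on the binary encoding of probabilities. It says nothing about unary encodings or about chains of width two.

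\begin{thebibliography}{9}

\bibitem{BB}
Badics, T., Boros, E.: Minimization of half-products. Mathematics of Operations Research \textbf{23}(3), 649--660 (1998).

\bibitem{CDR}
Canny, J., Donald, B., Ressler, E.K.: A rational rotation method for robust geometric algorithms. In: Symposium on Computational Geometry (SCG 1992), pp.~251--260. ACM (1992).

\bibitem{FJB}
Funke, F., Jantsch, S., Baier, C.: Farkas certificates and minimal witnesses for probabilistic reachability constraints. In: TACAS 2020, pp.~324--345. Springer (2020). arXiv:1910.10636.

\bibitem{GJ}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman (1979).

\bibitem{Thesis}
Jantsch, S.: Certificates and Witnesses for Probabilistic Model Checking. Dissertation, Technische Universit\"at Dresden (2022).

\bibitem{JPB}
Jantsch, S., Piribauer, J., Baier, C.: Witnessing subsystems for probabilistic systems with low tree width. In: GandALF 2021, EPTCS \textbf{346}, pp.~35--51 (2021). arXiv:2109.08326.

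\bibitem{Extended}
Jantsch, S., Piribauer, J., Baier, C.: Witnessing subsystems for probabilistic systems with low tree width. Extended version, arXiv:2108.08070 (2021).

\bibitem{Karp}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp.~85--103. Plenum Press (1972).

\bibitem{Wimmer}
Wimmer, R., Jansen, N., \'Abrah\'am, E., Katoen, J.P., Becker, B.: Minimal counterexamples for linear-time probabilistic verification. Theoretical Computer Science \textbf{549}, 61--100 (2014).

\end{thebibliography}

\end{document}
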